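# The Oracle Complexity of Composite Objective Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many subgradients of a convex loss $f$ are needed to minimize $f+r$ when the convex regularizer $r$ is known. For every $r$, the answer is governed by its *caps*, the sets on which $r$ is nearly affine. We give a method that attains the classical rates with the diameter of the domain replaced by a Kolmogorov width of the caps, and we prove lower bounds for every regularizer. For the trace norm and the mixed $\ell_1/\ell_2$ norm, the dimension-free complexity is $\Theta(1/\varepsilon)$ for nonsmooth losses, where composite mirror descent gives $O(1/\varepsilon^2)$. For smooth losses it is $O(\log(1/\varepsilon))$, where accelerated proximal methods give $O(1/\sqrt\varepsilon)$. No strong convexity, error bound or strict complementarity is assumed.

## 1 Introduction and Problem Statement

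Many estimators are computed by solving

$$\min_w\ \phi(w)=f(w)+r(w), \tag{1}$$

where the convex loss $f$ is accessed through values and subgradients and the convex regularizer $r$ is known in full. The COMID algorithm of Duchi, Shalev-Shwartz, Singer and Tewari (2010) linearizes $f$ and keeps $r$ intact. If $f$ is $G$-Lipschitz and a solution lies within distance $D$ of the starting point, it reaches accuracy $\varepsilon$ in $O(G^2D^2/\varepsilon^2)$ steps. For $L$-smooth losses, accelerated versions need $O(\sqrt{LD^2/\varepsilon})$ steps.

These are the rates of the problem without a regularizer, so they show that $r$ does no harm. We study how much a given $r$ helps. Strongly convex regularizers are known to help. The norms used to induce sparsity or low rank are not strongly convex, and the standard guarantees for them are those above.

Our answer is in terms of the caps

$$\mathcal C(\theta,\Delta)=\Big\{w:\ r(w)+\langle\theta,w\rangle\le\min_v\,[r(v)+\langle\theta,v\rangle]+\Delta\Big\}. \tag{2}$$

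A certificate of accuracy $\Delta$ confines the solution to a cap of height $\Delta$. A cap may have a large diameter and still lie close to a subspace of low dimension. Our method pays for the dimension of that subspace and for the distance to it, and the two costs add.

We prove three results that hold for every convex regularizer and every norm.

- Theorem 4 bounds the complexity by the widths of the caps, for every degree of smoothness.
- Corollary 7 shows that this bound is always polynomially tight, even against randomized methods. In the Euclidean case the gap is at most a square and a logarithm.
- Theorem 8 shows that for Lipschitz losses the hardest cap determines the complexity up to a logarithm and a constant factor in $G$.

For the usual regularizers the explicit bounds are sharp. Take $r(W)=\lambda\|W\|_1$, the trace norm, on matrices of operator norm at most $R$. Measure gradients in the Frobenius norm, and put $k=G^2/\lambda^2$ and $\Lambda=\log(4k\lambda R/\varepsilon)$. Up to constants, we obtain the following bounds, none of which depends on the size of the matrix.

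| Loss | Previous guarantee | Our upper bound | Our lower bound (small $\varepsilon$, large matrices) |
|---|---|---|---|
| Lipschitz | $G^2D^2/\varepsilon^2$ | $G^2R/(\lambda\varepsilon)+k^2\Lambda$ | $G^2R/(\lambda\varepsilon)+k^2$ |
| $L$-smooth | $\sqrt{LD^2/\varepsilon}$ | $(\sqrt{LR/\lambda}+k^2)\Lambda$ | $\sqrt{LR/\lambda}+k^2$ |

Apart from $k^2$ dimensions, the trace norm is therefore worth as much as strong convexity with modulus $\lambda/R$. We prove the corresponding result in every Schatten $p$-norm geometry with $1<p\le2$, and for the mixed norm with $k$ in place of $k^2$.

Our results have three limits. We count oracle calls, and a step of our method takes far more arithmetic than a step of COMID. We do not have an explicit formula that is sharp for every $r$. Finally, the gains are specific to a fixed loss. Already for $r(w)=\lambda|w|$ on $[-R,R]$, the random losses $(-\lambda\pm\lambda)w$ force regret $\Omega(\lambda R\sqrt T)$, so our rates cannot come from a worst-case regret bound.

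Sections 2 and 3 cover earlier work and notation. Section 4 presents the method, Section 5 the lower bounds, and Section 6 the special cases.

## 2 Related Work

The black-box theory is due to Nemirovski and Yudin (1983). Composite versions of the optimal methods include COMID and the accelerated methods of Beck and Teboulle (2009) and Nesterov (2013). Diakonikolas and Guzmán (2021) and Doikov (2022) study the complexity for uniformly convex regularizers and powers of norms.

Linear convergence without strong convexity is known for smooth losses under error bounds or quadratic growth (Tseng, 2010; Zhou and So, 2017; Garber, 2025). Those rates depend on constants of the individual instance. For the trace norm, Zhou and So show that the error bound can fail without strict complementarity. The local splitting of a convex function into flat and curved or kinked directions is also classical (Lemaréchal et al., 2000). Our bounds are uniform over the whole class of losses.

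The closest work shows that a *constraint set* can improve on mirror descent. Bullins et al. (2026) obtain the rate $\tilde O(1/T)$ for Euclidean-Lipschitz functions on the $\ell_1$-ball, as well as a general bound in terms of sequential fat-shattering. Loginov et al. (2026) treat smooth functions on the $\ell_1$-ball. Bounds that depend only on the domain cannot give our rates, since trace-norm and mixed-norm balls contain Euclidean balls of the same radius and of large dimension.

We use several existing ideas. Our outer loop is a level method (Lemaréchal et al., 1995), in the non-Euclidean and accelerated forms of Ben-Tal and Nemirovski (2005) and Lan (2015). Our potential is a relative of the volume of a thickened body used by Liu et al. (2021). Choosing stable centers of nested sets is the theme of Bubeck et al. (2020). The lower bound combines shattering (Srebro and Sridharan, 2012) with local smoothing (Guzmán and Nemirovski, 2015). Randomized lower bounds for the standard nonsmooth classes appear in Braun et al. (2017).

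## 3 Notation and Setting

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. Let $\psi$ be $1$-strongly convex with respect to this norm, with $0\le\psi(w)\le\frac\kappa2\|w\|^2$. In the Euclidean case $\kappa=1$. For the $\ell_p$ and Schatten $p$-norms with $1<p\le2$, one can take $\kappa=1/(p-1)$ (Ball et al., 1994). The letters $c,C$ denote positive absolute constants.

The regularizer $r$ is closed, proper and convex, with bounded domain. Constraints are included in $r$. Let $w_0$ minimize $r$, and choose $D>0$ so that

$$r(w)\le r(w_0)+G\|w-w_0\|\quad\Longrightarrow\quad\|w-w_0\|\le D. \tag{3}$$

The diameter of the domain is always a valid choice. We assume $0<\varepsilon\le GD$ and write $\Lambda=\log(4GD/\varepsilon)$.

Let $\mu:(0,\infty)\to(0,2G]$ be concave and nondecreasing. The class $\mathcal F(G,\mu)$ consists of the convex functions on $\mathbb R^d$ whose subgradients satisfy

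$$\|f'(w)\|_*\le G,\qquad \|f'(v)-f'(w)\|_*\le\mu(\|v-w\|)\quad(v\ne w).$$

Taking $\mu\equiv2G$ gives all $G$-Lipschitz convex losses, and $\mu(t)=\min\{2G,Lt\}$ gives the $L$-smooth ones. Convexity implies

$$f(v)\le f(w)+\langle f'(w),v-w\rangle+t\mu(t)\qquad\text{whenever }\|v-w\|\le t. \tag{4}$$

A query at $w$ returns $f(w)$ and a subgradient. We write $N(G,\mu,\varepsilon)$ for the least number of queries with which a deterministic method solves Eq. (1) to accuracy $\varepsilon$ for all $f\in\mathcal F(G,\mu)$. We write $N_{\rm rand}$ for randomized methods that succeed with probability at least $1/2$.

A *cap of height $\Delta$* is a set $\mathcal C(\theta,\Delta)$ with $\|\theta\|_*\le G$. For $n\ge1$, let $\gamma_n(\Delta)$ be the solution $\gamma$ of

$$\gamma\,\mu(\gamma/n)=\Delta.$$

It is nondecreasing in $n$ and at least $\Delta/(2G)$. Also $\gamma_n(s\Delta)\ge s\gamma_n(\Delta)$ for $0<s\le1$.

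**Definition.** The *cap dimension* $n_r(\varepsilon)$ is the least integer $n\ge1$ such that every cap of height $\Delta\in[\varepsilon,2GD]$ lies within distance $\sqrt n\,\gamma_n(\Delta)$ of an affine subspace of dimension at most $n$.

To interpret this, let $\rho$ be the distance from a cap to the best $n$-dimensional affine subspace, that is, its Kolmogorov width. The condition holds if $2G\rho/\sqrt n\le\Delta$. For smooth losses it also holds if $L\rho^2/n^2\le\Delta$. These are the classical error bounds after $n$ steps, with $\rho$ in place of the diameter.

Finally, $H(K,t)$ is the logarithm of the least number of balls of radius $t$ that cover $K$.

## 4 The Cap Level Method

The method queries a center of the current level set. We first define this center and show that a cut which moves the set away from it makes progress.

Fix an affine subspace $E$ with a Lebesgue measure, and a scale $\tau>0$. For a nonempty compact convex set $K$ and $v\in E$, put

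$$d_K(v)=\min_{w\in K}\frac{\psi(w-v)}{\tau^2},\qquad Z(K)=\int_Ee^{-d_K(v)}\,dv,$$

and let $w_K(v)$ be the minimizer. The *center* of $K$ is

$$z(K)=\mathbb E\,w_K(v)\in K,\qquad\text{where $v$ has density } e^{-d_K}/Z(K).$$

If $E$ is a point, the center is the projection used in level versions of mirror descent. If $E=\mathbb R^d$, $K$ has interior and $\tau\to0$, it tends to the center of gravity.

**Lemma 1** *Let $K'\subset K$ be nonempty compact convex sets with $\operatorname{dist}(z(K),K')\ge3\tau$. Then $Z(K')\le(1-c)Z(K)$.*

**Proof:** Write $z=z(K)$. By separation, there is $u$ with $\|u\|_*=1$ such that $\xi(w)=\langle u,w-z\rangle/\tau$ is at least $3$ on $K'$. The random variable $X=\xi(w_K(v))$ has mean zero. Strong convexity gives, for $w\in K$,

$$\frac{\psi(w-v)}{\tau^2}\ge d_K(v)+\frac12(\xi(w)-X)^2. \tag{5}$$

Hence $d_{K'}(v)\ge d_K(v)+1/2$ whenever $X\le2$. It suffices to prove $P(X\le2)\ge c$.

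We compare $X$ with a log-concave variable. The function

$$h(v,\eta)=\min_{w\in K}\Big[\frac{\psi(w-v)}{\tau^2}+\frac12(\eta-\xi(w))^2\Big]$$

is jointly convex. Eq. (5) and the choice $w=w_K(v)$ show that

$$d_K(v)+\tfrac14(\eta-X)^2\le h(v,\eta)\le d_K(v)+\tfrac12(\eta-X)^2.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $\pi(\eta)=Z(K)^{-1}\int_Ee^{-h(v,\eta)}dv$ is log-concave, and

$$\mathbb E\,e^{-(\eta-X)^2/2}\le\pi(\eta)\le\mathbb E\,e^{-(\eta-X)^2/4}.$$

In particular, $\int\pi\in[\sqrt{2\pi},\sqrt{4\pi}]$. A variable $Y$ with density proportional to $\pi(\cdot)$ therefore satisfies $\mathbb EX^2\le C\,\mathbb EY^2$ and $\mathbb E|Y|\le C(1+\mathbb E|X|)$. Every real log-concave variable obeys $\mathbb EY^2\le C(\mathbb E|Y|)^2$ (Borell, 1974). We conclude that

$$\mathbb EX^2\le C(1+\mathbb E|X|)^2.$$

If $\mathbb E|X|\le1$, Markov's inequality gives $P(X\le2)\ge1/2$. Otherwise, since the negative part of $X$ has mean $\mathbb E|X|/2$, the Cauchy–Schwarz inequality gives $P(X\le0)\ge(\mathbb E|X|)^2/(4\,\mathbb EX^2)\ge c$. ■

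The subspace will change from phase to phase. The next lemma compares $Z$ with a quantity that does not depend on it.

**Lemma 2** *Let $n\ge1$, $\dim E\le n$ and $\rho=24\tau\sqrt n$. Normalize the measure so that balls of radius $\rho$ in $E$ have mass one. If $K$ lies within $\rho$ of $E$, then*

$$H(K,4\rho)-C\kappa n\le\log Z(K)\le H(K,32\rho)+Cn.$$

**Proof:** A maximal subset of $K$ with pairwise distances greater than $4\rho$ has at least $e^{H(K,4\rho)}$ points. Take a nearest point in $E$ to each. The balls of radius $\rho$ in $E$ around these points are disjoint, and on them $d_K\le2\kappa\rho^2/\tau^2\le C\kappa n$. This proves the lower bound.

For the upper bound, cover $K$ by balls of radius $32\rho$. Since $\psi\ge\frac12\|\cdot\|^2$, the ball centered at $x$ contributes at most

$$\int_E\exp\Big(-\frac{(\|v-x\|-32\rho)_+^2}{2\tau^2}\Big)dv=\mathbb E\operatorname{vol}\{v\in E:\|v-x\|\le32\rho+\tau\zeta\},$$

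where $P(\zeta>s)=e^{-s^2/2}$ for $s\ge0$. The set on the right lies in a ball in $E$ of radius $2(32\rho+\tau\zeta)$. The expectation is therefore at most

$$\mathbb E(64+\zeta/\sqrt n)^n\le64^n\,\mathbb Ee^{\zeta\sqrt n}\le e^{Cn}.\qquad■$$

We now describe the method. At any time, let $\hat f$ be the maximum of the linearizations of $f$ at the points queried so far, and let $\hat\phi=\hat f+r$. Let $U$ be the smallest value of $\phi$ at those points. Define

$$\mathrm{gap}=U-\min\hat\phi,\qquad S=\{\hat\phi\le U\}.$$

The error of the best point is at most the gap. The set $S$ contains the solutions and only shrinks.

If the gap is at most $\Delta$, then $S$ lies in a cap of height $\Delta$. To see this, let $\underline w$ minimize $\hat\phi$, and choose $\theta\in\partial\hat f(\underline w)$ with $-\theta\in\partial r(\underline w)$. Then $\|\theta\|_*\le G$, and every $w\in S$ satisfies

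$$r(w)+\langle\theta,w-\underline w\rangle\le\hat\phi(w)-\hat f(\underline w)\le r(\underline w)+\Delta.$$

The method first queries $w_0$. By Eq. (3), $S$ then lies within $D$ of $w_0$ and the gap is at most $GD$. Put $\Delta_j=2GD(7/8)^j$. For $j=0,1,\dots$, as long as $\Delta_j>\varepsilon$, the method runs the following phase.

**Phase $j$.** Set $\Delta=\Delta_j$, $n=n_r(\Delta)$, $\gamma=\gamma_n(\Delta)$, $\tau=\gamma/24$ and $\rho=\gamma\sqrt n$. Choose $E$ of dimension at most $n$ such that $S$ lies within $\rho$ of $E$. Fix the level $\ell=U-\Delta/2$. While the gap exceeds $7\Delta/8$, repeat:

1. Let $x$ be the best point so far, and let $z$ be the center of $K=\{\hat\phi\le\ell\}$.
2. Query $y=x+(z-x)/n$ and update $K$.
3. If $K$ now contains a point $z'$ with $\|z'-z\|\le\gamma/8$, query $x'=x+(z'-x)/n$.

All queries lie in the domain of $r$.

**Lemma 3** *Let $S_j$ and $S_{j+1}$ be the set $S$ at the start and end of phase $j$. For absolute constants $C_1,C_2$, the number of iterations in the phase is at most*

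$$C_1\kappa n+C_2\big[H(S_j,32\rho)-H(S_{j+1},16\rho)\big].$$

**Proof:** Let $U_0$ be the value of $U$ at the start of the phase. At the start of each iteration,

$$U_0-\Delta\le\min\hat\phi<U-\tfrac78\Delta\le U_0-\tfrac78\Delta.$$

This has two consequences. First, $U>U_0-\Delta/8=\ell+3\Delta/8$. Second, every $w\in S$ satisfies $\hat\phi(\frac34\underline w+\frac14w)\le U_0-\frac{21}{32}\Delta<\ell$. Thus $K$ contains a translate of $S/4$, and in particular is nonempty.

Suppose that the query in step 3 is made. Let $a$ be the linearization of $f$ at $y$. We have $a(x)+r(x)\le U$, $a(z')+r(z')\le\ell$ and $\|x'-y\|\le\gamma/(8n)$. Eq. (4) and convexity give

$$\phi(x')\le\Big(1-\frac1n\Big)U+\frac\ell n+\frac{\gamma}{8n}\,\mu\Big(\frac\gamma n\Big)\le U-\frac{3\Delta}{8n}+\frac\Delta{8n}=U-\frac\Delta{4n}.$$

Since $U>U_0-\Delta/8$ when the last iteration starts, fewer than $n/2$ such iterations precede it.

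Every other iteration before the last leaves $K$ nonempty and at distance more than $\gamma/8=3\tau$ from its previous center. By Lemma 1, there are at most $C_2\log\big(Z(K_{\rm first})/Z(K_{\rm last})\big)$ of these. Here the two sets are taken at the start of the first and last iterations. We know that $K_{\rm first}\subset S_j$ and that $K_{\rm last}$ contains a translate of $S_{j+1}/4$. Lemma 2 now gives the claim.

If the phase has no iterations, then $S_{j+1}=S_j$. Lemma 2 applied to $S_j$ shows that the stated bound is nonnegative when $C_1$ is large enough. ■

The covering terms telescope, which gives the general upper bound.

**Theorem 4** *For every regularizer $r$ and every $f\in\mathcal F(G,\mu)$, the cap level method reaches accuracy $\varepsilon$ with at most*

$$C\kappa\sum_{j:\,\Delta_j>\varepsilon}n_r(\Delta_j)$$

*queries. In particular, $N(G,\mu,\varepsilon)\le C\kappa\,n_r(\varepsilon)\Lambda$.*

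**Proof:** Phase $j$ ends with gap at most $\Delta_{j+1}$, so the final gap is at most $\varepsilon$. Let $\rho_j$ be the value of $\rho$ in phase $j$. The integers $n_r(\Delta_j)$ are nondecreasing in $j$, so the properties of $\gamma_n$ give $\rho_{j+1}\ge\frac78\rho_j$. Therefore

$$H(S_{j+1},32\rho_{j+1})\le H(S_{j+1},16\rho_j).$$

Also $\rho_0\ge\Delta_0/(2G)=D$, so $H(S_0,32\rho_0)=0$. The bracketed terms in Lemma 3 thus have a nonpositive sum. Each iteration makes at most two queries. ■

## 5 Lower Bounds for Every Regularizer

We say that $u_1,\dots,u_n$, each of dual norm at most one, *$\gamma$-shatter* a set if there are thresholds $t_i$ with the following property. For each $s\in\{\pm1\}^n$, some point $w_s$ of the set satisfies $s_i(\langle u_i,w_s\rangle-t_i)\le-\gamma$ for all $i$.

**Theorem 5** *Suppose that $u_1,\dots,u_n$ $\gamma$-shatter a cap of height $\Delta$. Let $a\ge2$ satisfy $\|(\langle u_i,w\rangle)_{i\le n}\|_a\le e\|w\|$ for all $w$. If $\gamma\ge128\,\gamma_{an}(\Delta)$, then*

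$$N_{\rm rand}(2G,\mu,\Delta)\ge n/20-1.$$

The choice $a=\max\{2,\log n\}$ is always allowed. Queries may be made anywhere in $\mathbb R^d$.

**Proof:** We construct a random loss, show that a solution must make a certain maximum small, and bound the probability of finding such a point.

*The loss.* Let the cap be $\mathcal C(\theta,\Delta)$, and put $y_i(w)=\langle u_i,w\rangle-t_i$ and $\delta=\gamma/n$. Draw uniform signs $s_i$ and offsets $b_i$ uniform on $[0,\gamma/2]$, all independently. Define

$$g(y)=\max_i\,(s_iy_i-b_i),\qquad\tilde g(y)=\min_v\big[g(y+v)+\|v\|_a^2/\delta\big].$$

The gradient of $\tilde g$ is a subgradient of $g$ at $y+v$, so it lies in the $\ell_1$ unit ball. Since $g$ is $1$-Lipschitz in $\ell_a$, the minimizing $v$ has $\|v\|_a\le\delta/2$, and $g-\delta/4\le\tilde g\le g$. Local minimizers of convex functions are global, so the value and gradient of $\tilde g$ at $y$ are determined by $g$ on the $\ell_\infty$-ball of radius $\delta$ around $y$.

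The function $\frac12\|\cdot\|_a^2$ is $(a-1)$-smooth in $\ell_a$, and infimal convolution preserves smoothness. Hence $w\mapsto\tilde g(y(w))$ is smooth with constant $2e^2(a-1)/\delta\le15/t_0$, where $t_0=\gamma/(an)$. Set

$$f(w)=\langle\theta,w\rangle+G_0\,\tilde g(y(w)),\qquad G_0=\mu(t_0)/15.$$

Then $f$ is $2G$-Lipschitz. Over a distance $t$, its gradient changes by at most $\mu(t_0)\min\{1,t/t_0\}\le\mu(t)$. Thus $f\in\mathcal F(2G,\mu)$.

*What a solution must do.* The shattering point $w_s$ lies in the cap and has $\tilde g(y(w_s))\le-\gamma$. Any $w$ with $g(y(w))\ge-\gamma/2$ therefore satisfies

$$\phi(w)-\phi(w_s)\ge\frac{G_0\gamma}4-\Delta\ge\frac{128}{60}\Delta-\Delta>\Delta.$$

A successful method must find a point where $g<-\gamma/2$.

*A stronger oracle.* Fix the random bits of the method. Count its output as a query, and suppose it makes at most $T$ queries in all. At a query $y$, call $s_iy_i-b_i$ the value of index $i$. Let $m$ be the largest value among the indices not yet revealed, or $-\infty$ if there are none.

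If $m<-\gamma/2$, the method *wins* and the process stops. Otherwise we reveal $(i,s_i,b_i)$ for every unrevealed index of value at least $m-2\delta$. The revealed indices determine $g$ within $\ell_\infty$-distance $\delta$ of $y$, and so determine the true answer. Success implies a win.

Fix an index $i$ and condition on the data of all the others. Consider the process with index $i$ deleted. It is now deterministic, and the real process agrees with it until $i$ is revealed.

For $i$ to be revealed at a given query without being the unique unrevealed maximizer, its value must fall in a fixed interval of length $2\delta$. This has probability at most $4\delta/\gamma=4/n$. Each query has at most one unique maximizer. Summing over indices and queries gives

$$\sum_iP(i\text{ is revealed})\le5T. \tag{6}$$

Next, the real process can win with $i$ unrevealed only if the deleted process wins, say at the query $y$. In that case, with conditional probability at least $1/2$ we have $s_iy_i\ge0$. The value of $i$ at $y$ is then at least $-\gamma/2$, so $i$ is revealed by that query at the latest. It follows that

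$$P(\text{win with $i$ unrevealed})\le P(i\text{ is revealed}).$$

Thus $P(\text{win})\le2P(i\text{ is revealed})$ for each $i$. Eq. (6) gives $P(\text{win})\le10T/n$, so success with probability $1/2$ requires $T\ge n/20$. ■

To compare the two bounds, we show that a wide set can be shattered.

**Lemma 6** *Suppose that a compact convex set $K$ does not lie within $\rho$ of any affine subspace of dimension less than $n$. Then $n$ functionals shatter $K$ with margin $\rho/(2n^2)$. For the Euclidean norm, the margin can be taken to be $\rho/(2n)$.*

**Proof:** In the Euclidean case, take a simplex $x_0,\dots,x_n$ in $K$ of maximal $n$-dimensional volume. Each vertex is farther than $\rho$ from the affine hull of the others, since otherwise it could be replaced by a farther point. The unit normals to the facets opposite $x_1,\dots,x_n$ satisfy $\langle u_i,x_j-x_0\rangle=h_i\mathbf 1\{i=j\}$ with $h_i>\rho$. The points $x_0+\frac1n\sum_{i\in I}(x_i-x_0)$, for $I\subset\{1,\dots,n\}$, give the shattering.

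For a general norm, let $V_m$ be the maximum of $|\det(\langle u_i,x_j-x_0\rangle)_{i,j\le m}|$ over $x_j\in K$ and $\|u_i\|_*\le1$, with $V_0=1$. Adding a point far from the current affine hull, and a functional that is constant on that hull, shows that $V_m\ge\rho V_{m-1}$ for $m\le n$.

Let $M$ be a maximizing matrix of order $n$. By Cramer's rule, the entries of $M^{-1}$ are at most $1/\rho$ in absolute value. For a sign vector $s$, the vector $\alpha=\frac{\rho}{2n^2}M^{-1}s$ therefore has $|\alpha_j|\le1/(2n)$. The points $x_0+\sum_j(\frac1{2n}-\alpha_j)(x_j-x_0)$ lie in $K$ and give the shattering. ■

**Corollary 7** *For every regularizer, put $N=N_{\rm rand}(2G,\mu,\varepsilon)$. Then $n_r(\varepsilon)\le C(N+1)^2$ for the Euclidean norm, and $n_r(\varepsilon)\le C(N+1)^4$ for every norm.*

**Proof:** Let $n=20N+21$ and $a=\log n$. By Theorem 5, no cap of height $\Delta\ge\varepsilon$ is shattered by $n$ functionals with margin $128\gamma_{an}(\Delta)$. In the Euclidean case, Lemma 6 places every such cap within $256n\,\gamma_{an}(\Delta)$ of an affine subspace of dimension less than $n$. Hence $n_r(\varepsilon)\le(256n)^2$. For a general norm, replace $256n$ by $256n^2$. ■

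The square cannot be removed. If $r$ is the indicator of a high-dimensional $\ell_1$-ball and the losses are Euclidean-Lipschitz, then $n_r(\varepsilon)$ has order $\varepsilon^{-2}$, while the complexity is $\tilde O(1/\varepsilon)$ (Bullins et al., 2026).

This slack comes from measuring a cap by its width. For Lipschitz losses, passing to caps costs only a logarithm. Write $N(G,\varepsilon)$ for the complexity over all $G$-Lipschitz convex losses. Let $M_r(\varepsilon)$ be the worst deterministic complexity, over all caps of height $\Delta\in[\varepsilon,2GD]$, of the following problem:

> Given a $G$-Lipschitz convex function $g\ge0$ that vanishes somewhere on the cap, find a point $w\in\mathbb R^d$ with $g(w)\le\Delta/16$.

**Theorem 8** *For every norm and every regularizer,*

$$M_r(\varepsilon)\le N(33G,\varepsilon)\qquad\text{and}\qquad N(G,\varepsilon)\le C\,(M_r(\varepsilon)+1)\,\Lambda.$$

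**Proof:** Given a cap $\mathcal C(\theta,\Delta)$ and a function $g$, solve Eq. (1) with $f=\langle\theta,\cdot\rangle+32g$. An $\varepsilon$-solution has $32g\le\Delta+\varepsilon\le2\Delta$. This proves the first inequality.

For the second, start with a query at $w_0$ as in Section 4. Suppose the current gap is $\Delta>\varepsilon$, so that $S$ lies in a known cap $\mathcal C$ of height $\Delta$. Put

$$\ell=U-\Delta/2,\qquad r_G(w)=\min_v\,[r(v)+G\|w-v\|],\qquad g=\tfrac12(f+r_G-\ell)_+.$$

The function $g$ is convex and $G$-Lipschitz. Run the method for $\mathcal C$ on $g$ for at most $M_r(\varepsilon)$ queries, and query its output $w$.

If $g(w)\le\Delta/16$, the point $v$ attaining $r_G(w)$ satisfies $\phi(v)\le f(w)+r_G(w)\le\ell+\Delta/8$. Querying it reduces the gap to at most $5\Delta/8$.

Otherwise the method has failed. Its transcript is also valid for $\frac12(\hat f+r_G-\ell)_+$, so this function cannot vanish on $\mathcal C$. Hence $\hat\phi\ge\hat f+r_G>\ell$ on $\mathcal C$. Outside $\mathcal C$ we already had $\hat\phi>\ell$, so the gap is now at most $\Delta/2$. In either case, $O(\Lambda)$ repetitions suffice. ■

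## 6 Special Cases and Derived Rates

In this section $\mu(t)=\min\{2G,Lt^\nu\}$ with $0\le\nu\le1$, and $L=2G$ when $\nu=0$. Thus

$$\gamma_n(\Delta)=\max\Big\{\frac\Delta{2G},\ \Big(\frac{\Delta n^\nu}L\Big)^{1/(1+\nu)}\Big\}. \tag{7}$$

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\nu$ and on the fixed exponents in each statement.

### 6.1 Classical rates and ellipsoids

For the Euclidean norm and Lipschitz losses, taking $E$ to be a point in Theorem 4 recovers the batch guarantees of COMID. A domain of diameter $D$ gives $O(G^2D^2/\varepsilon^2)$ queries. A $\beta$-strongly convex regularizer has caps of radius $\sqrt{2\Delta/\beta}$ and gives $O(G^2/(\beta\varepsilon))$, where we take $D=2G/\beta$.

Now let $r$ be the indicator of $\{w:\sum_jj^{2\alpha}w_j^2\le1\}$ with $\alpha>0$. Every cap lies within $n^{-\alpha}$ of the span of the first $n$ coordinates. These coordinates shatter the cap with $\theta=0$ at margin $n^{-\alpha-1/2}$. In large dimension and for small $\varepsilon$, Theorems 4 and 5 give complexity $\Theta\big((G/\varepsilon)^{2/(2\alpha+1)}\big)$. Bullins et al. (2026) obtain this rate for Sobolev balls up to logarithms, in the range $\alpha\le1/2$. Here it holds for every $\alpha$, with no logarithms.

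### 6.2 Trace-norm regularization

We work on $d_1\times d_2$ matrices with the Schatten $p$-norm, where $1<p\le2$ and $1/p+1/q=1$. Let $r(W)=\lambda\|W\|_1$ if $\|W\|_\infty\le R$, and $r(W)=+\infty$ otherwise. For a nonnegative loss, the constraint excludes no solution when $R=f(0)/\lambda$.

We assume $G\ge\lambda$, since otherwise zero is optimal. Set

$$k=\Big(\frac G\lambda\Big)^q,\qquad\beta=\frac\lambda R\,k^{2/q-1}.$$

The inequality $\|W\|_p\le R^{1/q}\|W\|_1^{1/p}$ shows that Eq. (3) holds with $D=k^{1/p}R$. Therefore $GD=G^2/\beta=k\lambda R$.

The next lemma says that, away from a small subspace, the caps are as narrow as those of a $\beta$-strongly convex function.

**Lemma 9** *Every cap of height $\Delta\le2k\lambda R$ lies within distance $\lesssim\sqrt{\Delta/\beta}$ of a subspace of dimension at most $4^qk^2$.*

**Proof:** Let the cap have slope $\Theta$. Obtain $A$ from $-\Theta$ by clipping its singular values at $\lambda$, and put $t=\|\Theta+A\|_1$. By von Neumann's trace inequality, the minimum of $r+\langle\Theta,\cdot\rangle$ is $-Rt$. Since $|\langle\Theta+A,W\rangle|\le Rt$, every $W$ in the cap satisfies

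$$\lambda\|W\|_1-\langle A,W\rangle\le\Delta. \tag{8}$$

Let $m\le2^qk$ be the number of singular values of $A$ that exceed $\lambda/2$. Let $P$ and $Q$ project onto the corresponding left and right singular spaces. For unit vectors $u,v$, write $s(u,v)=\|(I-P)u\|_2^2+\|(I-Q)v\|_2^2$. Then

$$u^\top Av\le\lambda\|Pu\|_2\|Qv\|_2+\frac\lambda2\|(I-P)u\|_2\|(I-Q)v\|_2\le\lambda-\frac\lambda4s(u,v).$$

Take a singular value decomposition $W=U\Sigma V^\top=\sum_j\sigma_ju_jv_j^\top$. Eq. (8) gives

$$\sum_j\sigma_j\,s(u_j,v_j)\le4\Delta/\lambda. \tag{9}$$

The trace inequality also gives $\langle A,W\rangle\le\frac\lambda2\|W\|_1+\frac\lambda2mR$. With Eq. (8), this yields $\|W\|_1\le2\Delta/\lambda+mR\lesssim kR$.

Define $h\in(2,\infty]$ by $1/h=1/p-1/2$. Hölder's inequality and Eq. (9) give

$$\|(I-P)W\|_p\le\|(I-P)U\Sigma^{1/2}\|_2\,\|\Sigma^{1/2}\|_h\le2\sqrt{\frac{R\Delta}\lambda}\Big(\frac{\|W\|_1}R\Big)^{1/h}\lesssim\sqrt{\frac\Delta\beta}.$$

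The same bound holds for $W(I-Q)$, and hence for $W-PWQ=(I-P)W+PW(I-Q)$. The matrices of the form $PXQ$ make up a subspace of dimension $m^2$. ■

The subspace for a phase thus comes from one singular value decomposition of an averaged subgradient.

**Theorem 10** *Let*

$$n_*(\varepsilon)=\Big(\frac{L^2}{\beta^{1+\nu}\varepsilon^{1-\nu}}\Big)^{1/(1+3\nu)}.$$

*For all $d_1,d_2$,*

$$N(G,\mu,\varepsilon)\lesssim\begin{cases}n_*(\varepsilon)+k^2\Lambda,&0\le\nu<1,\\[2pt] \big(\sqrt{L/\beta}+k^2\big)\Lambda,&\nu=1.\end{cases}$$

*Conversely, if $G\ge2\lambda$, then for all sufficiently small $\varepsilon$, and all $d_1,d_2$ sufficiently large in terms of $\varepsilon$ and the other parameters,*

$$N_{\rm rand}(G,\mu,\varepsilon)+1\gtrsim n_*(\varepsilon)+k^2.$$

*In particular, the dimension-free complexity for Lipschitz losses is $\Theta(k\lambda R/\varepsilon)$ as $\varepsilon\to0$.*

**Proof:** By Eq. (7), $\sqrt n\,\gamma_n(\Delta)$ exceeds the distance in Lemma 9 once $n$ is a large enough multiple of $n_*(\Delta)$. Since $n_*$ is nonincreasing, $n_r(\Delta)\lesssim k^2+n_*(\Delta)$. Apply Theorem 4. The terms $n_*(\Delta_j)$ grow geometrically when $\nu<1$, and they all equal $\sqrt{L/\beta}$ when $\nu=1$.

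For the lower bound, we apply Theorem 5 with $G/2$ in place of $G$, with the modulus $\min\{G,Lt^\nu\}$, and with $\Delta=\varepsilon$. Let $m=\lfloor(G/2\lambda)^q\rfloor\gtrsim k$. Take $\Theta$ to be $-\lambda I_m$ in the top left corner and zero elsewhere. Then $\|\Theta\|_q\le G/2$, and $r+\langle\Theta,\cdot\rangle$ has minimum zero. We shatter its cap in two ways.

First, for $b\in\mathbb R^n$ with $\|b\|_2\le R/2$, consider the block row

$$W_b=\big[\tfrac R2I_m,\ b_1I_m,\ \dots,\ b_nI_m\big],$$

padded with zeros. Its $m$ nonzero singular values all equal $(R^2/4+\|b\|_2^2)^{1/2}\le R$. Hence

$$r(W_b)+\langle\Theta,W_b\rangle\le\lambda m\|b\|_2^2/R.$$

For $\varepsilon\le\lambda mR/4$, the cap therefore contains every $W_b$ with $\|b\|_2^2\le R\varepsilon/(\lambda m)$.

Let $u_i$ equal $m^{-1/q}I_m$ in the block of $b_i$ and zero elsewhere. Then $\|\sum_i\alpha_iu_i\|_q=\|\alpha\|_2$, so by duality we may take $a=2$. Since $\langle u_i,W_b\rangle=m^{1/p}b_i$, these functionals shatter the cap with margin

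$$m^{1/p}\sqrt{\frac{R\varepsilon}{\lambda mn}}\gtrsim\sqrt{\frac\varepsilon{\beta n}}.$$

By Eq. (7), the hypothesis of Theorem 5 holds when $n$ is at most a small multiple of $\min\{n_*(\varepsilon),G^2/(\beta\varepsilon)\}$. For small $\varepsilon$, this minimum has the order of $n_*(\varepsilon)$.

Second, let $B$ be a symmetric $m\times m$ matrix with entries at most $R/(2m)$ in absolute value. Then $0\preceq\frac R2I_m+B\preceq RI_m$. Placed in the top left corner, this matrix lies in the cap of height zero. The $m(m+1)/2$ upper triangular entries thus shatter the cap with margin $R/(2m)$. This margin does not depend on $\varepsilon$, so for small $\varepsilon$ Theorem 5 gives $N_{\rm rand}+1\gtrsim k^2$. ■

The penalty is essential. If $r$ is instead the indicator of a trace-norm ball of radius $R$, its cap with $\Theta=0$ contains a Euclidean ball of radius $R$ in a single row. For $p=2$, small $\varepsilon$ and large dimension, Theorem 5 then gives $\Omega(G^2R^2/\varepsilon^2)$ for Lipschitz losses and $\Omega(\sqrt{LR^2/\varepsilon})$ for smooth ones. With a smooth loss, the penalized problem is exponentially easier in $\varepsilon$ than the constrained one.

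### 6.3 Mixed-norm regularization

Let $r(W)=\lambda\sum_i\|w_i\|_2$, where the rows $w_i$ are restricted to $\|w_i\|_2\le R$. We use the Frobenius norm, so that $k=G^2/\lambda^2$, $\beta=\lambda/R$ and $D=\sqrt k\,R$.

**Corollary 11** *Both bounds of Theorem 10 hold for the mixed norm with $k$ in place of $k^2$. If the rows have length $b$, then $O(kb\Lambda)$ queries also suffice for every Lipschitz loss, whatever the number of rows.*

**Proof:** Let $a_i$ be the $i$th row of $-\Theta$, clipped to length $\lambda$. As in Eq. (8), every point of the cap satisfies

$$\sum_i\big(\lambda\|w_i\|_2-\langle a_i,w_i\rangle\big)\le\Delta.$$

Call a row heavy if $\|a_i\|_2>\lambda/2$. There are at most $4k$ heavy rows. A heavy row contributes at least $\lambda\|w_i^\perp\|_2^2/(2R)$, where $w_i^\perp$ is the component of $w_i$ orthogonal to $a_i$. Any other row contributes at least $\lambda\|w_i\|_2/2\ge\lambda\|w_i\|_2^2/(2R)$.

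The cap therefore lies within $\sqrt{2\Delta/\beta}$ of a subspace with one dimension per heavy row. The upper bound follows as in Theorem 10.

For the lower bound, the first construction in that proof, with $m=1$, gives the term $n_*(\varepsilon)$. For the term $k$, put the slope $-\lambda$ on the first entry of each of $\lfloor k/4\rfloor$ rows. These entries range independently over $[0,R]$ in the cap of height zero, so they are shattered with margin $R/2$.

Finally, the cap lies within $2\Delta/\lambda$ of the matrices supported on the heavy rows, which form a subspace of dimension at most $4kb$. Since $\gamma_n(\Delta)\ge\Delta/(2G)$, we get $n_r(\varepsilon)\le\lceil16kb\rceil$, and Theorem 4 applies. ■
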